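# Testing for Peer Effects in Fixed-Effects Panels with Dependent Errors and Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test for peer effects in a linear panel with two-way fixed effects and an unknown network. Cai, Li and Guo (2026) proved that a leverage-adjusted quadratic form is asymptotically normal when the errors are independent, the covariates are stationary and independent across individuals, and both panel dimensions diverge. We calibrate a block version of this form by sign changes and bound its size error in finite samples. The errors may be dependent over time and across individuals simultaneously, and any moment above the second suffices. Under weak cross-sectional dependence the bound is uniform over all covariate values. Under arbitrary cross-sectional correlation it depends on an observable index of the design. In the setting of the earlier main theorem, the two p-values are asymptotically equal. With moving-average errors, the earlier test can have size tending to one while ours keeps its level. We also weaken the condition for consistency, and show that no test can avoid the panel length of order $\log n$ that ours needs under geometric mixing.

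## 1 Introduction

Units that influence one another also tend to share an environment. Neighboring states face the same regional recessions, and trading partners respond to the same persistent shocks. A test for peer effects should not reject for this reason alone, a concern that goes back to the correlated effects of Manski (1993). Fixed effects remove such shocks only when they are equal across individuals or constant over time.

Two difficulties arise when the network is unknown. The number of candidate instruments grows with the square of the number of individuals, so a small bias in each squared moment can dominate their sum. Moreover, the null distribution of that sum depends on a large unknown covariance matrix and need not be normal.

For $n$ individuals and $T$ periods, let

$$
y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+x_{it}'\beta+\xi_i+\eta_t+\varepsilon_{it},\qquad x_{it}\in\mathbb R^p,
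$$

and consider $H_0:\alpha_{ij}=0$ for all $i\ne j$. The main theorem of Cai, Li and Guo (2026), henceforth CLG, gives a standard-normal null limit for a quadratic form in peer-covariate moments.

We fit the null model separately on blocks of periods and compute the moments in each block. We reject when, for most ways of dividing the blocks into two groups, the two groups' moments have a positive inner product. Theorems 1 and 2 bound the size error of this test. They compare with the null theory of CLG as follows.

| | CLG | This paper |
|---|---|---|
| Covariates | stationary, i.i.d. across individuals | conditioned on, with no model |
| Errors across individuals | independent | weakly dependent or arbitrarily correlated |
| Errors over time | independent | absolutely regular |
| Error moments | eight | any $q>2$; none under symmetry |
| Dimensions | both diverge | either may be fixed |
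| Conclusion | limit law | finite-sample bound |

One strand of earlier work concerns the same hypothesis. Jung and Liu (2026) introduced the peer-covariate instruments, and their Anderson–Rubin test needs a long panel. Kolesár, Min, Wang and Zhang (2026) allow independent clusters in either dimension, provided the regression on all instruments remains estimable after a cluster is deleted. Boot and Juodis (2026) treat fixed $T$ with unrestricted serial dependence. They assume independent individuals and use a directional statistic based on two cross-sectional averages; their setting and ours are not nested. To our knowledge, no earlier test of $H_0$ allows dependence in both dimensions. For time-series instrumental-variable models, Ding, Yang and Guo (2026) study a maximum statistic with a fixed number of controls.

A second strand supplies our tools. Omitting own products follows Chen and Qin (2010). Inference from separate group-level fits follows Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017). Spector, Barber and Candès (2025) use local fits to preserve invariance in panels, and Boot and Ligtenberg (2023) exploit symmetry with many moments. Toulis (2019) gives finite-sample bounds for approximate randomization tests. Wang and Xu (2022) validate sign changes for a high-dimensional quadratic statistic under arbitrary covariances as the number of independent observations grows. The replacement method is that of Chatterjee (2006) and Mossel, O'Donnell and Oleszkiewicz (2010).

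Two technical issues remain. With few blocks, the sign-change distribution stays random, while the number of moments may be arbitrarily large. We therefore apply the replacement method to the p-value itself, replacing components within blocks. The second issue is to control the resulting bound without a model for the covariates. Here we use the fact that slope estimation changes a Kronecker product by a matrix of rank at most $2p$.

Section 2 defines the test, and Section 3 treats size and power. Section 4 compares the test with that of CLG. Section 5 determines the panel length that serial dependence requires, and Section 6 concludes. Proofs are in the appendix.

## 2 Methodology

Let $X_t$ be the $n\times p$ covariate matrix in period $t$, let $x_t=\operatorname{vec}(X_t)$, and let $\mathcal F$ be generated by all covariates and time effects. Write $M_r=I_r-r^{-1}\mathbf 1\mathbf 1'$. We use $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\preceq$ for the positive semidefinite order, and $\|\cdot\|_q$ for the $L^q$ norm. Observations are stacked by period, and $p$ is fixed in asymptotic statements.

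### 2.1 Block scores

Choose $m\ge2$ blocks $\mathcal T_1,\dots,\mathcal T_m$ of $L\ge2$ consecutive periods, separated by gaps of $b\ge0$ periods. A subscript $(k)$ denotes the data in block $k$. Let $P_k$ project onto the columns of $(M_L\otimes M_n)X_{(k)}$, and put

$$
R_k=M_L\otimes M_n-P_k,\qquad \hat u_{(k)}=R_ky_{(k)}.
$$

These are the two-way fixed-effects residuals from block $k$ alone. Let $\tilde x_t$ be $x_t$ minus its block average, and define

$$
G_k=\sum_{t\in\mathcal T_k}\hat u_t\tilde x_t'\in\mathbb R^{n\times np},\qquad h_{kl}=\langle G_k,G_l\rangle .
$$

Thus $G_k$ contains the moments of every individual's residual with every individual's covariates. Put $w_{st}=\tilde x_s'\tilde x_t$ and $W_{kl}=(w_{st})_{s\in\mathcal T_k,t\in\mathcal T_l}$. Under $H_0$,

$$
h_{kl}=\varepsilon_{(k)}'B_{kl}\varepsilon_{(l)},\qquad B_{kl}=R_k(W_{kl}\otimes I_n)R_l. \tag{2.1}
$$

### 2.2 Calibration by sign changes

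A *split* is a subset $J$ of $\{1,\dots,m\}$. Define

$$
D_J=\sum_{k\in J}\sum_{l\notin J}h_{kl},\qquad \hat p=2^{-m}\#\{J:D_J\le0\}.
$$

The test rejects when $\hat p\le\alpha$.

Changing the signs of the scores in $J$ turns $S=\sum_{k\ne l}h_{kl}$ into $S^J=S-4D_J$. Hence $\hat p$ is the sign-change p-value of $S$, and no variance estimator is needed. Since $\hat p\ge2^{1-m}$, a 5% test requires at least six blocks.

## 3 Theory

### 3.1 Under the null

In this subsection, laws and moments are conditional on $\mathcal F$.

**Assumption 1.** For some $q\in(2,3]$, each $\varepsilon_{(k)}$ has the law of a finite sum $\sum_{g\in\mathcal C_k}\zeta_g$ of independent mean-zero vectors. There are positive semidefinite matrices $\Psi_g$ such that $\|a'\zeta_g\|_q^2\le a'\Psi_ga$ for every $a$.

Any mean-zero errors with finite $q$th moments satisfy this assumption with one component per block. A finer decomposition can improve the bound, and the test does not need to know it. Write $\Omega_k=\operatorname{Var}(\varepsilon_{(k)})$ and $\bar\Omega_k=\sum_{g\in\mathcal C_k}\Psi_g$.

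Let $\Delta$ be the total variation distance between the joint law of the error blocks and the product of their marginal laws. The triangle inequality gives

$$
\Delta\le(m-1)\beta_{\rm mix}(b+1),
$$

where $\beta_{\rm mix}$ is the absolute-regularity coefficient of $(\varepsilon_t)$; see Yu (1994). In particular, $\Delta=0$ for $b$-dependent errors.

With independent blocks, $D_J$ has variance

$$
V_J=\sum_{k\in J,\,l\notin J}\|\Omega_k^{1/2}B_{kl}\Omega_l^{1/2}\|_F^2 .
$$

For $g\in\mathcal C_k$, define its influence by

$$
\iota_{gJ}=\sum_l\|\Psi_g^{1/2}B_{kl}\bar\Omega_l^{1/2}\|_F^2,
$$

where $l$ runs over the blocks on the opposite side of the split from $k$. Let $\Lambda_J=\sum_g(\iota_{gJ}/V_J)^{q/2}$, with $\Lambda_J=0$ when $V_J=0$, and put

$$
\Lambda=2^{-m}\sum_J\min(1,\Lambda_J),\qquad \pi=2^{-m}\#\{J:V_J=0\}.
$$

**Theorem 1.** *Suppose $H_0$ and Assumption 1 hold. There is an absolute constant $C$ such that, for every panel, choice of blocks and $\alpha\in(0,1)$,*

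$$
-\pi-\Delta-C\Lambda^{1/11}\ \le\ \mathbb P(\hat p\le\alpha\mid\mathcal F)-\alpha\ \le\ \Delta+C\Lambda^{1/11}.
$$

*If each $\varepsilon_{(k)}$ is symmetric about zero, then $\mathbb P(\hat p\le\alpha\mid\mathcal F)\le\alpha+\Delta$ without Assumption 1.*

The constant does not depend on the number of blocks, the number of moments, or any covariance spectrum. The term $\pi$ reflects the discreteness of $\hat p$ and can only make the test conservative.

We next bound $\Lambda$ under two primitive conditions. Throughout, $c_0$ and $C_0$ are positive constants.

**Assumption 2** (weak cross-sectional dependence). We have $\bar\Omega_k\preceq C_0I$. For some $d\ge1$, each component satisfies $\Psi_g\preceq I_L\otimes\Sigma_g$ with $\operatorname{tr}\Sigma_g\le C_0d$. In addition, one of the following holds:

(i) $\Omega_k\succeq c_0I$ for every $k$;

(ii) every $\Omega_k$ is diagonal, and $\omega_{st}:=n^{-1}\sum_i\operatorname{Var}(\varepsilon_{is})\operatorname{Var}(\varepsilon_{it})\ge c_0$ whenever $s$ and $t$ lie in different blocks.

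**Assumption 3** (arbitrary cross-sectional correlation). There is one component per block. For some positive semidefinite $\Sigma$ with $M_n\Sigma M_n\ne0$,

$$
c_0I_L\otimes\Sigma\preceq\Omega_k\preceq\bar\Omega_k\preceq C_0I_L\otimes\Sigma\quad\text{for every }k.
$$

The matrix $\Sigma$ may be singular or have eigenvalues of any order. Let $a_{kl}=\|W_{kl}\|_F^2$, and let $a_{kl}^-$ be the sum of the squared singular values of $W_{kl}$ after the largest $2p$ are omitted. Define the observable index

$$
\lambda=\frac{\max_k\sum_{l\ne k}a_{kl}}{\sum_{k<l}a^-_{kl}},
$$

with $\lambda=\infty$ if the denominator is zero.

**Theorem 2.** *Suppose $H_0$ and Assumption 1 hold, and let $\theta=(q-2)/22$. The constant $C$ below depends only on $p,q,c_0,C_0$.*

*(a) Under Assumption 2, for every value of the covariates,*

$$
\mathbb P(\hat p\le\alpha\mid\mathcal F)\le\alpha+\Delta+C(d/n)^\theta .
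$$

*If no $W_{kl}$ vanishes, this probability is at least $\alpha-2^{1-m}-\Delta-C(d/n)^\theta$.*

*(b) Under Assumption 3,*

$$
|\mathbb P(\hat p\le\alpha\mid\mathcal F)-\alpha|\le\Delta+C\lambda^\theta .
$$

Part (a) permits covariates with trends, unit roots, common factors or outliers, and $T$ may be fixed. Part (b) permits fixed $n$. The following result shows that its bound is useful at every cross-sectional size $n\ge3$.

**Proposition 1.** *Let the $x_{it}$ be i.i.d. from a fixed law with mean zero, nonsingular covariance and finite fourth moments. If $n\ge3$ and $m\wedge L\to\infty$, then $\lambda=O_p(m^{-1/2})$.*

**Remark 1** (examples of errors).

(a) Suppose the errors are independent across unknown groups of at most $d$ individuals. Suppose also that unit-norm linear combinations within a group have bounded $q$th moments and variances bounded below. Assumption 2 holds with one component per group, and $d=o(n)$ suffices.

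(b) Let $\varepsilon_t=\Theta f_t$, where $\Theta$ is any $n\times n'$ matrix with $M_n\Theta\ne0$. Let the coordinates of $f_t$ be independent linear processes, with standardized i.i.d. innovations having bounded $q$th moments and spectral densities bounded above and away from zero. Assumption 3 holds with $\Sigma=\Theta\Theta'$. This covers spatial errors and any number of strong or weak factors.

If each coordinate in (b) has mixing coefficient at most $C\phi^h$ with $\phi<1$, then $\Delta\le Cn'm\phi^b$. Thus, when $T/\log(2n')\to\infty$, the blocks can be chosen so that $\Delta\to0$, $m\wedge L\to\infty$ and $mL/T\to1$.

**Remark 2** (computation). One may draw $B$ uniform splits and use the p-value $(1+\#\{D_J\le0\})/(B+1)$. Given the data, its rejection probability is a nonincreasing function of $\hat p$ whose integral over $[0,1]$ is at most $\alpha$. The upper bounds above are uniform in $\alpha$, so they continue to hold.

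### 3.2 Under the alternative

Let $A=(\alpha_{ij})$, with zero diagonal, and define

$$
A^\perp=M_nA-\frac{\operatorname{tr}(M_nA)}{n-1}M_n,\qquad s_\eta^2=T^{-1}\sum_t\eta_t^2 .
$$

The matrix $A^\perp$ vanishes for the complete homogeneous network, whose degeneracy is discussed by Jung and Liu (2026) and CLG.

**Assumption 4.** The covariates are as in Proposition 1, with covariance $\Sigma_x$, and the time effects are nonrandom. The errors have conditional mean zero, $\Delta\to_p0$, and $\Omega_k\preceq I_L\otimes\Sigma$ for a nonrandom $\Sigma$. For a constant $\kappa>0$,

$$
\|A\|_{\rm op}\le1-\kappa,\qquad \|A^\perp\|_F\ge\kappa\|A\|_F,\qquad \kappa\le\|\beta\|\le\kappa^{-1}.
$$

**Theorem 3.** *Suppose Assumption 4 holds, $2^{1-m}\le\alpha$, $L\to\infty$, $m=o(nL)$ and $mL\asymp T$. Then $\mathbb P(\hat p\le\alpha)\to1$ whenever*

$$
\frac{T\|A\|_F^2}{n+\sqrt n\,\|\Sigma\|_F+\sqrt n\,s_\eta^2\|M_nA\mathbf 1\|^2}\longrightarrow\infty. \tag{3.1}
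$$

**Remark 3.** This covers all alternatives in Theorem 2 of CLG. Their time effects are independent of the covariates, so we may condition on them, and $s_\eta^2=O_p(1)$. Their other conditions allow $\Sigma=CI_n$ and imply $\|A^\perp\|_F/\|A\|_F\to1$. Apart from the common time-effect term, they require

$$
T^2\|A\|_F^2\gg\sqrt{nT}\,(n+T),
$$

whereas (3.1) requires $T^2\|A\|_F^2\gg nT$. For a ring network of fixed strength, their condition is $T^3/n\to\infty$ and ours is $T\to\infty$.

## 4 Comparison with the leverage-adjusted test

Let $N=nT$, let $R$ be the full-sample analogue of $R_k$, and let $Z$ be the peer-instrument matrix of CLG. The entry of $ZZ'$ at $((i,s),(j,t))$ is $1\{i=j\}(x_s'x_t-x_{is}'x_{it})$. Their kernel is

$$
B_N=R\{ZZ'-\operatorname{Diag}(\tau)\}R,
$$

where $\tau$ makes its diagonal zero. With $u=Ry$, their statistic is

$$
T_N=S_N/\hat V_N^{1/2},\qquad S_N=y'B_Ny,\qquad \hat V_N=2\sum_{\ell\ne\ell'}(B_N)_{\ell\ell'}^2u_\ell^2u_{\ell'}^2 .
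$$

They reject for large $T_N$.

**Assumption 5.** Given $\mathcal F$, the errors are independent, with mean zero, bounded fourth moments and variances $\sigma^2(x_{it})$. Here $\bar\sigma^2=\mathbb E\sigma^2(x_{it})>0$. The covariate trajectories are i.i.d. across individuals and follow a fixed stationary law with mean zero and nonsingular covariance $\Sigma_x$. Finally, $n\wedge m\wedge L\to\infty$ and $mL/T\to1$.

**Theorem 4.** *Suppose $H_0$ holds.*

*(a) Under Assumption 5, if the covariates are i.i.d. over time with finite fourth moments, then*

$$
T_N\Rightarrow\mathcal N(0,1),\qquad \hat p-\{1-\Phi(T_N)\}\to_p0 .
$$

*(b) Under Assumption 5, suppose the covariates have eight moments, the autocovariances of $x_{it}$ and $x_{it}x_{it}'$ tend to zero, and $\inf_{h\ge1}\mathbb E\{\sigma^2(x_{i0})\sigma^2(x_{ih})\}>0$. Then $\mathbb P(\hat p\le\alpha)\to\alpha$.*

*(c) Let $p=1$ and $n=T\to\infty$. Let the $n$ covariate series and $n$ error series be mutually independent centered Gaussian MA(1) processes, with unit variance and lag-one correlation $\varrho\in(0,1/2)$. Then $T_N\to_p+\infty$, whereas $\mathbb P(\hat p\le\alpha)\le\alpha$ for every choice of blocks with $b\ge1$.*

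Part (a) recovers Theorem 1 of CLG with four moments in place of eight. It also implies that the two tests have the same limiting power against contiguous alternatives. Part (b) covers the weakly dependent covariates of their Theorem 3. Part (c) shows that allowing serially correlated errors requires a change of statistic.

## 5 The cost of serial dependence

With geometrically mixing errors, our gaps must have length of order $\log n$. No other test avoids the resulting restriction on $T$.

Fix $\phi\in(0,1)$. Take $p=\beta=1$, zero fixed effects, i.i.d. standard-normal covariates and even $n\to\infty$. Define two classes of distributions.

- The class $\mathcal N_n$ satisfies $H_0$. Given the covariates, the $n$ error series are independent and centered Gaussian. Each has covariance between $I_T$ and $2I_T$ and satisfies $\beta_{\rm mix}(h)\le\phi^h$.
- The class $\mathcal A_n$ has $\|A\|_{\rm op}\le1/2$ and $\|A^\perp\|_F^2\ge n/100$. The vectors $\varepsilon_t$ are i.i.d. $\mathcal N(0,(I-A)(I-A)')$, independently of the covariates.

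**Theorem 5.** *(a) If $T\le c\log n$ with $c<1/\{2\log(1/\phi)\}$, every sequence of tests $\varphi_n$ satisfies*

$$
\inf_{\mathcal A_n}\mathbb E\varphi_n\le\sup_{\mathcal N_n}\mathbb E\varphi_n+o(1).
$$

*(b) If $T\ge C(\alpha,\phi)\log n$, our test with suitable blocks has size at most $\alpha+o(1)$ over $\mathcal N_n$, and its power tends to one uniformly over $\mathcal A_n$.*

As elsewhere in the paper, the null error covariance may depend on the whole realized design. If the null errors are known to be serially independent, Theorems 1 and 3 show that $T\to\infty$ is enough.

## 6 Concluding remarks

Block fitting and sign changes give a test for peer effects that tolerates dependence in both panel dimensions. Under the assumptions of the main theorem of CLG, it agrees with their test asymptotically.

Several questions remain. We do not claim that the exponent in Theorem 1 is sharp, and the bound establishes uniformity rather than a numerically small error. The gap is chosen in advance, the covariates are strictly exogenous, and we report no simulations. Data-driven gaps and lagged outcomes are natural next steps.

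## Appendix: Proofs and technical lemmas

We use two standard moment bounds.

**(M1)** For independent mean-zero variables or martingale differences, $\|\sum Y_i\|_r^2\le C\sum\|Y_i\|_r^2$ when $2\le r\le4$. This follows from the Burkholder and Minkowski inequalities.

**(M2)** A quadratic form with matrix $Q$ in independent centered vectors of fixed dimension and bounded fourth moments has variance at most $C\|Q\|_F^2$. For scalar variables and zero diagonal, its fourth moment is at most $C\|Q\|_F^4$, by two applications of (M1).

### A.1 Proof of Theorem 1

Condition on $\mathcal F$. At a cost of $\Delta$ in any probability, we may assume that the blocks are independent. Let $\mathbb P_G$ denote the law obtained by replacing each $\zeta_g$ with an independent centered Gaussian vector of the same covariance.

**Lemma 1.** *If $V_J>0$ and $0<\delta\le1$, then $\mathbb P_G(|D_J|\le\delta V_J^{1/2})\le C\delta\log(e/\delta)$.*

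*Proof.* By the singular value decomposition, $D=D_J/V_J^{1/2}$ has the law of $\sum_js_jz_j\bar z_j$, with independent standard normals and $\sum s_j^2=1$. Integrating over the $\bar z_j$ and then using Jensen's inequality gives

$$
\begin{aligned}
\mathbb P_G(|D|\le\delta)&\le\sqrt e\,\mathbb Ee^{-D^2/(2\delta^2)}
=\sqrt e\,\mathbb E\Big(1+\delta^{-2}\sum_js_j^2z_j^2\Big)^{-1/2}\\
&\le\sqrt e\,\mathbb E(1+z_1^2/\delta^2)^{-1/2}\le C\delta\log(e/\delta).\qquad\square
\end{aligned}
$$

**Lemma 2.** *For independent symmetric blocks, $\mathbb P(\hat p\le a)\le a$ for all $a\ge0$. Moreover, $\mathbb P_G(\hat p\le a)\ge a-\pi$ for all $a\le1$.*

*Proof.* Changing the signs of the error blocks in $K$ turns $\hat p$ into

$$
\hat p^K=2^{-m}\#\{J:S^J\ge S^K\}.
$$

At most $a2^m$ sets $K$ satisfy $\hat p^K\le a$. Under symmetry, each $\hat p^K$ has the law of $\hat p$. Averaging over $K$ proves the first claim.

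Under $\mathbb P_G$, the difference $S^K-S^{K\triangle J}$ has the law of $4D_J$. It is almost surely zero if $V_J=0$, and almost surely nonzero otherwise by Lemma 1. Each value of $S^K$ therefore occurs exactly $\pi2^m$ times. Thus $\hat p$ is uniform on $\{\pi,2\pi,\dots,1\}$. $\square$

This proves the assertion about symmetric errors. For the general case, let $\mathcal J=\{J:V_J>0,\ \Lambda_J\le1\}$.

**Lemma 3.** *Let $\chi$ and $\psi$ be bounded functions whose first three derivatives are bounded by an absolute constant. For $\delta,\gamma\in(0,1]$, put*

$$
U=2^{-m}\sum_{J\in\mathcal J}\chi\Big(\frac{D_J}{\delta V_J^{1/2}}\Big).
$$

*Then $|\mathbb E\psi(U/\gamma)-\mathbb E_G\psi(U/\gamma)|\le C\Lambda(\gamma\delta)^{-q}$.*

*Proof.* Replace the components one at a time. Consider $g\in\mathcal C_k$, and let $\zeta$ be either $\zeta_g$ or its Gaussian substitute. By (2.1),

$$
D_J=D_J^0+\zeta'v_J,\qquad v_J=\sum_lB_{kl}\varepsilon_{(l)},
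$$

where $l$ runs over the side opposite to $k$ and the error blocks are built from the current components. The variables $D_J^0$ and $v_J$ are independent of $\zeta$. Set

$$
z_J=\frac{\zeta'v_J}{\delta V_J^{1/2}},\qquad s^q=2^{-m}\sum_{J\in\mathcal J}|z_J|^q .
$$

Let $U(r)$ be the value of $U$ with $r\zeta$ in place of $\zeta$, for $0\le r\le1$. Hölder's inequality and $|\chi''(x+z)-\chi''(x)|\le C|z|^{q-2}$ give

$$
|U'|\le Cs,\qquad |U''|\le Cs^2,\qquad |U''(r)-U''(0)|\le Cs^q .
$$

For $f(r)=\psi(U(r)/\gamma)$ we have $f''=\gamma^{-2}\psi''(U')^2+\gamma^{-1}\psi'U''$. If $s\ge\gamma$, then $|f''|\le C(s/\gamma)^2$. If $s<\gamma$, varying one factor at a time gives

$$
|f''(r)-f''(0)|\le C\{(s/\gamma)^3+s^q/\gamma\}.
$$

In both cases,

$$
|f(1)-f(0)-f'(0)-f''(0)/2|\le C(s/\gamma)^q. \tag{A.1}
$$

The three Taylor terms are constant, linear and quadratic in $\zeta$. Their expectations are therefore unchanged by the replacement.

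Since $\operatorname{Var}(\zeta_g)\preceq\Psi_g$, the Gaussian substitutes satisfy Assumption 1 with $2\Psi_g$. Conditioning on $v_J$, and then using Minkowski's inequality and (M1), gives

$$
\mathbb E|\zeta'v_J|^q\le C\,\mathbb E(v_J'\Psi_gv_J)^{q/2}
\le C\Big(\sum_j\|(\Psi_g^{1/2}v_J)_j\|_q^2\Big)^{q/2}\le C\iota_{gJ}^{q/2}.
$$

Take expectations in (A.1) and sum over $g$. The result follows because $2^{-m}\sum_{J\in\mathcal J}\Lambda_J\le\Lambda$. $\square$

Choose a smooth $\chi_-$ with $1\{x\le-1\}\le\chi_-(x)\le1\{x\le0\}$, and let $\chi_+(x)=\chi_-(x-1)$. Let $U_\pm$ be the corresponding averages in Lemma 3, and put

$$
\hat p_-=\pi+U_-,\qquad \hat p_+=\pi+\Lambda+U_+ .
$$

Splits with $V_J=0$ have $D_J=0$ under both laws, and the fraction with $\Lambda_J>1$ is at most $\Lambda$. Hence $\hat p_-\le\hat p\le\hat p_+$. Lemma 1 and Markov's inequality give

$$
\mathbb P_G(\hat p_+-\hat p_->\Lambda+\gamma)\le C\gamma^{-1}\delta\log(e/\delta).
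$$

Apply Lemma 3 to $\chi_+((\hat p_--\alpha)/\gamma)$ and to $\chi_-((\hat p_+-\alpha)/\gamma)$. This yields

$$
\mathbb P_G(\hat p\le\alpha-2\gamma-\Lambda)-\rho\le\mathbb P(\hat p\le\alpha)\le\mathbb P_G(\hat p\le\alpha+2\gamma+\Lambda)+\rho,
$$

where $\rho=C\gamma^{-1}\delta\log(e/\delta)+C\Lambda(\gamma\delta)^{-q}$.

If $\Lambda>0$, take $\gamma=\Lambda^{1/10}$ and $\delta=\gamma^2$. Then $2\gamma+\Lambda+\rho\le C\Lambda^{1/11}$, and Lemma 2 completes the proof. If $\Lambda=0$, every $V_J$ vanishes, so $\hat p=\pi=1$ and the claim is immediate. $\square$

### A.2 Proofs of Theorem 2 and Proposition 1

Write $W=W_{kl}$. Since $M_LWM_L=W$,

$$
B_{kl}=(I-P_k)(W\otimes M_n)(I-P_l)=W\otimes M_n-E, \tag{A.2}
$$

where $\operatorname{rank}E\le2p$ and $\|E\|_F\le2\sqrt p\,\|W\|_{\rm op}$.

*Theorem 2(a).* Equation (A.2) gives $\|B_{kl}-W\otimes I_n\|_F\le C\|W\|_F$. Also,

$$
\|\Psi_g^{1/2}(W\otimes I_n)\|_F^2\le\|W\|_F^2\operatorname{tr}\Sigma_g .
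$$

With $a_J=\sum_{k\in J,l\notin J}a_{kl}$, it follows that $\iota_{gJ}\le Cda_J$ and $\sum_g\iota_{gJ}\le Cna_J$. Whenever $V_J>0$, therefore,

$$
\Lambda_J\le C(d/n)^{q/2-1}(na_J/V_J)^{q/2}. \tag{A.3}
$$

The triangle inequality also gives

$$
V_J^{1/2}\ge\Big\{\sum_{k\in J,l\notin J}\|\Omega_k^{1/2}(W_{kl}\otimes I_n)\Omega_l^{1/2}\|_F^2\Big\}^{1/2}-Ca_J^{1/2}. \tag{A.4}
$$

Under (i), the sum in braces is at least $c_0^2na_J$. For diagonal $\Omega_k$, it equals $n\sum w_{st}^2\omega_{st}$, summed over pairs across the split, so under (ii) it is at least $c_0na_J$.

Thus $V_J\ge cna_J$ once $n$ exceeds a constant. It follows that $\Lambda\le C(d/n)^{q/2-1}$, and that $\pi=2^{1-m}$ if no $W_{kl}$ vanishes. Apply Theorem 1. Smaller $n$ are covered by enlarging $C$.

*Theorem 2(b).* We may assume $\lambda<1$. Let $\Sigma_0=M_n\Sigma M_n$ and

$$
K_{kl}=(I_L\otimes\Sigma_0^{1/2})B_{kl}(I_L\otimes\Sigma_0^{1/2}).
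$$

Multiplying $B_{kl}$ on either side by $I_L\otimes M_n$ leaves it unchanged. Assumption 3 therefore makes both $\|\Omega_k^{1/2}B_{kl}\Omega_l^{1/2}\|_F$ and $\|\bar\Omega_k^{1/2}B_{kl}\bar\Omega_l^{1/2}\|_F$ comparable to $\|K_{kl}\|_F$.

By (A.2), $K_{kl}$ differs from $W\otimes\Sigma_0$ by a matrix of rank at most $2p$ and Frobenius norm at most $C\|W\|_{\rm op}\|\Sigma_0\|_{\rm op}$. The largest $2p$ singular values of $W\otimes\Sigma_0$ can be formed using only the largest $2p$ singular values of $W$. The Eckart–Young theorem and the triangle inequality give

$$
a_{kl}^-\|\Sigma_0\|_F^2\le\|K_{kl}\|_F^2\le Ca_{kl}\|\Sigma_0\|_F^2 .
$$

Put $a^-=\sum_{k<l}a_{kl}^-$. For a uniform split, the indicators that pairs $k<l$ are separated are pairwise independent fair coins. Thus $\sum_{k\in J,l\notin J}a_{kl}^-$ has mean $a^-/2$ and variance at most $\lambda(a^-)^2/4$. By Chebyshev's inequality, it is at least $a^-/4$ for all but a fraction $4\lambda$ of the splits.

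For these splits, $V_J>0$, $\max_g\iota_{gJ}\le C\lambda V_J$ and $\sum_g\iota_{gJ}\le CV_J$. Hence $\pi\le4\lambda$ and $\Lambda\le4\lambda+C\lambda^{q/2-1}$. Apply Theorem 1. $\square$

*Proposition 1.* For $s\ne t$, (M1) gives $\mathbb E(x_s'x_t)^4\le Cn^2$. Demeaning does not increase Frobenius norms, so $\mathbb Ea_{kl}^2\le Cn^2L^4$. Bounding the maximum by the Euclidean norm shows that the numerator of $\lambda$ is $O_p(m^{3/2}nL^2)$.

An average of identically distributed nonnegative variables is bounded away from zero in probability if one term is. This follows from Markov's inequality applied to the fraction of small terms. It therefore suffices to bound $a_{12}^-/(nL^2)$ away from zero in probability. By passing to subsequences, we may assume that $n$ is fixed or diverges.

If $n$ is fixed, the largest $np>2p$ singular values of $W_{12}/L$ converge in probability to the eigenvalues of $\Sigma_x\otimes I_n$. This gives the bound.

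If $n\to\infty$, note that $W_{12}$ differs from $(x_s'x_t)_{s\in\mathcal T_1,t\in\mathcal T_2}$ by a matrix of rank at most two. Take $\lfloor L/r\rfloor^2$ disjoint $r\times r$ submatrices of the latter, with $r=2p+3$. By Eckart–Young, $a_{12}^-$ is at least the sum of their squared smallest singular values. Divided by $\sqrt n$, each submatrix converges in law to a matrix of independent nondegenerate normals, which is almost surely invertible. The averaging argument completes the proof. $\square$

### A.3 Proof of Theorem 3

Since $\mathbb E\Delta\to0$, we may assume conditionally independent error blocks. Put $H=(I-A)^{-1}$ and $\Gamma=H-I$. Then

$$
\hat u_{(k)}=R_kv_{(k)},\qquad v_t=\Gamma X_t\beta+\eta_t\Gamma\mathbf 1+H\varepsilon_t .
$$

*Decomposition.* Let $e_a$ be the coordinate vectors of $\mathbb R^p$. Let $\Pi$ project $\mathbb R^{n\times np}$ orthogonally off the span of the matrices $e_a'\otimes M_n$. The normal equations give $G_k=\Pi G_k$. For a sequence $f_t\in\mathbb R^n$, define

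$$
\mathcal G_k(f)=\Pi\sum_{t\in\mathcal T_k}M_nf_t\tilde x_t',
$$

and let $N_{ka}=\mathcal G_k((X_te_a)_t)$. Direct calculation gives $\mathbb EN_{ka}=0$ and $\mathbb E\mathcal G_k(v)=(L-1)\mu$, where

$$
\mu=(\Sigma_x\beta)'\otimes(M_n\Gamma-\vartheta M_n),\qquad \vartheta=\frac{\operatorname{tr}(M_n\Gamma)}{n-1}.
$$

Let $\hat\delta_k$ be the two-way fixed-effects coefficient of $v$ on the covariates in block $k$. With $N_k=\mathcal G_k(v)-(L-1)\mu$,

$$
G_k=(L-1)\mu+N_k-\sum_a\hat\delta_{ka}N_{ka}. \tag{A.5}
$$

*Signal.* The matrix $(M_n\Gamma-\vartheta M_n)(I-A)$ equals $(1+\vartheta)A^\perp$ plus a multiple of $M_n$, and these two terms are orthogonal. For every $z$,

$$
z'Hz-\tfrac12\|z\|^2=\tfrac12(\|Hz\|^2-\|AHz\|^2)\ge0 .
$$

Thus $1+\vartheta=\operatorname{tr}(M_nH)/(n-1)\ge1/2$, and $\|M_n\Gamma-\vartheta M_n\|_F\ge\|A^\perp\|_F/4$. Together with $\|\Gamma\|_F\le\|A\|_F/\kappa$, this gives $\|\mu\|_F\asymp\|A\|_F$.

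*Noise.* Define

$$
\Sigma^\dagger=I_n+s_\eta^2M_n\Gamma\mathbf 1\mathbf 1'\Gamma'M_n+M_nH\Sigma H'M_n,\qquad \nu=\sqrt n\,\|\Sigma^\dagger\|_F .
$$

With $\bar a=\mathbf 1'A\mathbf 1/n$, the identity $H=I+HA$ gives

$$
(1-\bar a)M_n\Gamma\mathbf 1=M_nHM_nA\mathbf 1 .
$$

Since $|\bar a|\le1-\kappa$, condition (3.1) implies $\nu=o(T\|A\|_F^2)$.

Divide $N_k$ into three parts according to the terms of $v_t$, and take a nonrandom $Q$ in the range of $\Pi$.

- The inner product of $Q$ with the first part, or with $N_{ka}$, is a centered quadratic form in the covariates. By (M2), its second moment is at most $CL\|Q\|_F^2$.
- The second part gives a linear form with second moment at most $C\sum_{t\in\mathcal T_k}\eta_t^2\|Q'M_n\Gamma\mathbf 1\|^2$.
- The third part has conditional mean zero and conditional second moment at most $\sum_{t\in\mathcal T_k}\tilde x_t'Q'\Sigma^\dagger Q\tilde x_t$. This bound involves only the covariates of block $k$, and its mean is at most $CL\operatorname{tr}(Q'\Sigma^\dagger Q)$.

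Hence each part of $N_J=\sum_{k\in J}N_k$ has second-moment operator dominated by $CT\,\Pi(I_{np}\otimes\Sigma^\dagger)\Pi$. The operator $\Pi(I_{np}\otimes\Sigma^\dagger)\Pi$ has Hilbert–Schmidt norm $O(\nu)$ and trace $O(n\nu)$.

For parts from disjoint sets of blocks, the second moment of their inner product is at most the trace of the product of the dominating operators. To see this, first condition on the covariates and then use their independence across blocks. Thus, for $k\in J$ and $l\notin J$,

$$
\begin{gathered}
\mathbb E\langle N_J,N_{J^c}\rangle^2\le CT^2\nu^2,\qquad
\mathbb E\langle\mu,N_J\rangle^2\le CT\nu\|A\|_F^2,\\
\mathbb E\langle N_{ka},N_{J^c}\rangle^2\le CLTn\nu,\qquad
\mathbb E\langle N_{ka},N_{la'}\rangle^2\le CL^2n^2,\\
\mathbb E\langle N_{ka},\mu\rangle^2\le CL\|A\|_F^2 .
\end{gathered} \tag{A.6}
$$

*Estimated slopes.* Each regression Gram matrix has mean $(n-1)(L-1)\Sigma_x$ and entries of variance $O(nL)$. With probability $1-O(m/(nL))$, all these matrices have smallest eigenvalue at least $cnL$.

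The squared regression numerators have total expectation at most $C(mL^2n\|A\|_F^2+T\nu)$. This uses (M2), $|\operatorname{tr}(M_n\Gamma)|\le C\sqrt n\|A\|_F$ and $\operatorname{tr}\Sigma^\dagger\le\nu$. Since $L\to\infty$ and $m=o(nL)$,

$$
\sum_k\|\hat\delta_k\|^2=O_p\Big(\frac{m\|A\|_F^2}{n}+\frac{T\nu}{n^2L^2}\Big)=o_p\Big(\frac{T\|A\|_F^2}{n}\Big). \tag{A.7}
$$

*Conclusion.* Put $r_J=\sum_{k\in J}\sum_a\hat\delta_{ka}N_{ka}$. Cauchy–Schwarz, (A.6) and (A.7) show that each of

$$
\langle r_J,N_{J^c}\rangle,\qquad \langle r_J,r_{J^c}\rangle,\qquad T\langle r_J,\mu\rangle
$$

is $o_p(T^2\|A\|_F^2)$. By (A.6), so are $\langle N_J,N_{J^c}\rangle$ and $T\langle\mu,N_J\rangle$. Equation (A.5) now yields

$$
D_J=|J|(m-|J|)(L-1)^2\|\mu\|_F^2+o_p(T^2\|A\|_F^2),
$$

with probability bounds that are uniform in $J$.

Along a subsequence with fixed $m$, all nontrivial splits have $D_J>0$ with probability tending to one, so $\hat p=2^{1-m}\le\alpha$. If $m\to\infty$, all but a vanishing fraction of the splits satisfy $m/4\le|J|\le3m/4$, so $\mathbb E\hat p\to0$. $\square$

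### A.4 Proof of Theorem 4

Let $B^Z$ be $ZZ'$ with its diagonal set to zero.

**Lemma 4.** *If $\min_\ell R_{\ell\ell}\ge3/4$, then $\|B_N-B^Z\|_F\le C\|(I-R)B^Z\|_F$.*

*Proof.* Write $B_N=RB^ZR+R\operatorname{Diag}(z)R$. Since $B_N$ and $B^Z$ have zero diagonals,

$$
(R\circ R)z=-\operatorname{diag}(RB^ZR-B^Z),
$$

where $\circ$ is the entrywise product. Row $\ell$ of $R\circ R$ sums to $R_{\ell\ell}$. Gershgorin's theorem therefore gives $R\circ R\succeq\frac38I$. Finally, $\|RB^ZR-B^Z\|_F\le2\|(I-R)B^Z\|_F$. $\square$

In parts (a) and (c), the regression Gram matrix divided by $N$ converges to $\Sigma_x$, and $\max_{i,t}\|x_{it}\|^2=o_p(N)$. Hence $\max_\ell(1-R_{\ell\ell})=o_p(1)$, and the lemma applies.

*Part (a).* Let $W^0=(x_s'x_t1\{s\ne t\})$. Let $W^*=(w^*_{st})$ retain only the entries whose indices lie in two different blocks. Second-moment calculations give

$$
\|B^Z-W^0\otimes I_n\|_F^2=O_p(nT^2),\qquad \|W^0-W^*\|_F^2=o_p(nT^2),
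$$

$$
\|(I-R)(W^0\otimes I_n)\|_F^2\le n\|(I-M_T)W^0\|_F^2+(1+p)\|W^0\|_F^2=O_p(n^2T+nT^2).
$$

The last calculation, applied to each side of each pair of blocks, also gives

$$
\mathbb E\|B_{kl}-W^*_{kl}\otimes I_n\|_F^2=O(n^2L+nL^2).
$$

With Lemma 4, we obtain

$$
\|B_N-W^*\otimes I_n\|_F^2+\sum_{k\ne l}\|B_{kl}-W^*_{kl}\otimes I_n\|_F^2=o_p(n^2T^2). \tag{A.8}
$$

Let $\chi_t^J=-1$ on the blocks in $J$, and $\chi_t^J=1$ elsewhere. Define

$$
Y^J=\sum_i\sum_{s,t}\chi_s^J\chi_t^Jw^*_{st}\varepsilon_{is}\varepsilon_{it}.
$$

By (M2) and (A.8), $S_N=Y^\emptyset+o_p(nT)$. Similarly, $S^J=Y^J+o_p(nT)$ for $J$ independent of the data.

Given $\mathcal F$ and $J$, the variable $Y^J$ is a sum of $n$ independent centered terms with fourth moments at most $C\|W^*\|_F^4=O_p(n^2T^4)$. Its variance is $V=2n\sum(w^*_{st})^2\omega_{st}$.

The U-statistic variance bound gives $\|W^0\|_F^2/(nT^2)\to_p\operatorname{tr}\Sigma_x^2$. Cauchy–Schwarz gives $\mathbb E\{(w^*_{st})^2|\omega_{st}-\bar\sigma^4|\}=O(\sqrt n)$. Hence

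$$
V/(nT)^2\to_pv:=2\bar\sigma^4\operatorname{tr}\Sigma_x^2>0 .
$$

For independent uniform splits $J$ and $K$, the conditional covariance of $Y^J$ and $Y^K$ has mean square at most

$$
Cn^2\sum_{k\ne l}\mathbb E\|W^*_{kl}\|_F^4=O(n^4m^2L^4)=o(n^4T^4).
$$

Lyapunov's theorem now gives $S/(nT)\Rightarrow\mathcal N(0,v)$ and $(S^J,S^K)/(nT)\Rightarrow\mathcal N(0,vI_2)$.

As in Hoeffding (1952), it follows that the sign-change distribution function has vanishing variance at every point and converges to the normal distribution function. Monotonicity makes the convergence uniform. Therefore

$$
\hat p=1-\Phi\{S_N/(nT\sqrt v)\}+o_p(1).
$$

It remains to show that $\hat V_N/(nT)^2\to_pv$. By (M1),

$$
\mathbb E\{(u_\ell-\varepsilon_\ell)^4\mid\mathcal F\}\le C(1-R_{\ell\ell})^2 .
$$

Hölder's inequality and (A.8) thus allow us to replace $u$ by $\varepsilon$ and $B_N$ by $W^*\otimes I_n$ in $\hat V_N$, with error $o_p(n^2T^2)$. The resulting sum has conditional mean $V$. By independence across individuals, its conditional variance is at most $Cn\|W^*\|_F^4=o_p(n^4T^4)$. This proves (a).

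*Part (b).* Take $q=3$ and one component per observation. Then $\Delta=0$, and (A.3) and (A.4) hold with $d=1$. It suffices to show that $V_J\ge cna_J>0$ with probability tending to one for a uniform split $J$. This implies $\Lambda\to_p0$ and $\pi\to_p0$.

The moment and autocovariance conditions give $\|\tilde x_{it}-x_{it}\|_4\to0$ uniformly. Hence $\operatorname{Var}(\tilde x_{is}'\tilde x_{it})\to\operatorname{tr}\Sigma_x^2$, uniformly over $|s-t|\ge L$. The Berry–Esseen theorem across individuals gives $\mathbb P(|w_{st}|\le1)\to0$ uniformly over these pairs. Markov's inequality then shows that $a_J\ge cT^2$ with probability tending to one.

Hoeffding's inequality gives $\mathbb P(\omega_{st}<c_1)\le e^{-c_2n}$ for some $c_1,c_2>0$ and all $s\ne t$. Since $\mathbb Ew_{st}^4\le Cn^4$,

$$
\mathbb E\sum_{s\ne t}w_{st}^21\{\omega_{st}<c_1\}\le CT^2n^2e^{-c_2n/2}=o(T^2).
$$

With probability tending to one, the sum in braces in (A.4) is therefore at least $c_1na_J/2$. This proves (b).

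*Part (c).* The Gaussian matrix $(x_{it})$ has squared operator norm $O_p(n)$, so $\|B^Z\|_{\rm op}=O_p(n)$. Since $\operatorname{rank}(I-R)\le2n$, Lemma 4 gives

$$
\|B_N-B^Z\|_F=O_p(n^{3/2}),\qquad \|B_N\|_F=O_p(n^2).
$$

The full error covariance $\Omega$ satisfies $\|\Omega\|_{\rm op}\le2$ and $\|\Omega\|_F\le2n$. Therefore

$$
\mathbb E(S_N\mid\mathcal F)=2\varrho(n-1)\sum_j\sum_{t<T}x_{jt}x_{j,t+1}+O_p(n^{5/2})=\{2\varrho^2+o_p(1)\}n^3 .
$$

Both $\operatorname{Var}(S_N\mid\mathcal F)$ and $\mathbb E(\hat V_N\mid\mathcal F)$ are at most $C\|B_N\|_F^2=O_p(n^4)$. Thus $T_N\to_p+\infty$.

For $b\ge1$, the error blocks are independent and symmetric, so Theorem 1 gives the other assertion. $\square$

### A.5 Proof of Theorem 5

*Part (a).* Put $r=n/2$ and draw

$$
A=\begin{pmatrix}0&\Theta\\0&0\end{pmatrix},
$$

where the $r\times r$ matrix $\Theta$ has independent $\mathcal N(0,1/(25r))$ entries. Then $\|A\|_{\rm op}\to_p2/5$ and $\|A^\perp\|_F^2/n\to_p1/50$. The resulting alternative belongs to $\mathcal A_n$ with probability tending to one.

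Since $A^2=0$, we have $y_t=x_t+Ax_t+z_t$, with independent standard-normal vectors $z_t$. Integrate over $\Theta$, conditionally on the covariates. The series $y_{i\cdot}-x_{i\cdot}$ are then independent and centered Gaussian. Their covariance is $I_T$ for $i>r$, and for $i\le r$ it is

$$
I_T+Q/25,\qquad Q=r^{-1}\sum_{j>r}x_{j\cdot}x_{j\cdot}' .
$$

The restriction on $T$ gives $\|Q-I_T\|_F=O_p(T/\sqrt n)=o_p(\phi^T)$. By Pinsker's inequality, $\mathcal N(0,I_T+Q/25)$ is within $o_p(\phi^T)$ in total variation of the product law $\mathcal N(0,\frac{26}{25}I_T)$. Each of its mixing coefficients is at most three times this distance.

With probability tending to one, these conditional laws therefore meet the requirements of $\mathcal N_n$. On the exceptional set of covariates, replace them by standard-normal laws. This produces a member of $\mathcal N_n$ within $o(1)$ in total variation of the mixture of alternatives, which proves (a).

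*Part (b).* Fix $m$ with $2^{1-m}\le\alpha$, and take $L=b=\lfloor T/(2m)\rfloor$. Over $\mathcal N_n$,

$$
\Delta\le nm\phi^{T/(2m)}\to0
$$

provided $C(\alpha,\phi)>2m/\log(1/\phi)$. The symmetric case of Theorem 1 controls the size. Every sequence in $\mathcal A_n$ satisfies the conditions of Theorem 3 with $\Sigma=\frac94I_n$, and the ratio in (3.1) is of order $T$. Hence the power tends to one uniformly. $\square$

## References

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.

Cai, L., Li, W. and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, 85, 1013–1030.

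Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2061–2076.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 808–835.

Ding, J., Yang, K. and Guo, X. (2026). Unified bootstrap inference with high-dimensional weak instruments in time series. arXiv:2612.36553.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 169–192.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28, 453–468.

Jung, H. and Liu, X. (2026). Testing for peer effects without specifying the network structure. arXiv:2306.09806.

Kolesár, M., Min, P., Wang, W. and Zhang, Y. (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

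Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies*, 60, 531–542.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 295–341.

Spector, A., Barber, R. F. and Candès, E. (2025). Mosaic inference on panel data. arXiv preprint.

Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika*, 109, 1117–1132.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 94–116.
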